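# A SHARP THRESHOLD FOR THE NECESSITY OF $L_r$ ENTROPY CONDITIONS OVER BINARY CLASSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Caponnetto, De Vito and Pontil bounded the $L_r(\mu)$ deviation of an empirical process, over a class of functions carrying a probability measure $\mu$, by a uniform entropy integral $I_r$. We ask when this bound can be reversed for binary-valued classes. Let $\Gamma_r$ be the supremum, over all distributions and sample sizes $n$, of $\sqrt n$ times the expected deviation. If $\limsup_{r\to\infty}\Gamma_r/\sqrt{r/\log r}<1/\sqrt{2e}$, then $I_r$ is finite for every finite $r$, and $1+I_r$ and $1+\Gamma_r$ agree up to universal constants for all large $r$. The constant $1/\sqrt{2e}$ is optimal: there is a binary class with $\Gamma_r\sim\sqrt{r/(2e\log r)}$ and $I_r=\infty$ for every $r\ge1$. More generally, we determine the largest entropy exponent of a binary class with a given finite, positive value of this upper limit. For real-valued classes no such converse holds.

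## 1. Introduction

For classes of binary-valued functions, the theory of uniform convergence has matching upper and lower bounds. The worst-case deviation of the empirical process and the Koltchinskii–Pollard entropy integral are both governed by the VC-dimension [14, 3]. In particular, the entropy condition is necessary as well as sufficient for a distribution-free rate.

Caponnetto, De Vito and Pontil [2] replaced the supremum over the class $\mathcal F$ by an average. Given a probability measure $\mu$ on $\mathcal F$, they compare a distribution $P$ with the empirical measure $P_n$ of an i.i.d. sample through

$$d_r(P,P_n)=\Big(\int_{\mathcal F}|Pf-P_nf|^r\,d\mu(f)\Big)^{1/r}.$$

Their results bound the best distribution-free constant

$$\Gamma_r=\sup_{n\ge1}\ \sup_P\ \sqrt n\ \mathbb E\,d_r(P,P_n) \tag{1}$$

in two ways. The first is $\Gamma_r\le C(1+I_r)$, where $I_r$ is their generalization of the Koltchinskii–Pollard integral. The second is $\Gamma_r\le C\sqrt r$, which needs no entropy condition.

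Since $\Gamma_r$ is always finite for finite $r$, a converse to the first bound has to involve the growth of $\Gamma_r$. How much must a binary class improve on $\sqrt r$ before the entropy condition is forced to hold?

In this paper we show that the critical growth is

$$\sqrt{\frac{r}{2e\log r}},$$

including the constant. Suppose that, for large $r$, $\Gamma_r$ stays below a fixed fraction less than one of this quantity. Then $I_r$ is finite for every finite $r$, and the entropy bound of [2] is sharp up to a universal constant for all large $r$. At the critical growth the entropy bound can fail completely: for the class which records the digits of a number in the factorial base, $I_r=\infty$ for every $r\ge1$. All lower bounds in the paper refer to the worst case over both $P$ and $n$, as in (1).

Section 2 fixes the framework and introduces two examples. Section 3 reviews the known bounds and related work. Subsection 4.1 states the converse results (Theorems 1 and 2), and Subsection 4.2 shows that they are optimal (Theorem 3). The proofs are in Appendices A and B.

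## 2. Binary touchstone classes and their growth index

Let $X$ be a locally compact separable metric space. Logarithms are natural. The first two definitions are those of [2].

**Definition 1.** *A touchstone class is a family $\mathcal F$ of functions $X\to[-1,1]$, with a locally compact separable metric and a Borel probability measure $\mu$, such that*

(a) *$(f,x)\mapsto f(x)$ is measurable;*

(b) *for each $f$ there is a measurable $A_f\subset\mathcal F$ which meets every ball around $f$ in positive measure, and $f'\to f$ pointwise whenever $f'$ tends to $f$ within $A_f$.*

*The class is binary if its functions take values in $\{0,1\}$.*

A *pattern* on a finite set $Y\subset X$ is an element of $\{0,1\}^Y$. Its *mass* is the $\mu$-measure of the set of functions which restrict to it. In a binary class, (b) implies that every pattern which occurs has positive mass.

**Definition 2.** *For $r\in[1,\infty)$ and a probability distribution $p$ on a countable set, let*

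$$h_r(p)=\inf_q\Big(\sum_ip(i)\Big(\log\frac1{q(i)}\Big)^{r/2}\Big)^{2/r},$$

*where $q$ ranges over probability distributions on the same set. The uniform entropy and the entropy integral of $(\mathcal F,\mu)$ are*

$$H_r(\epsilon)=\sup_P\inf_{\mathcal A}h_r(\mu_{|\mathcal A}),\qquad I_r=\int_0^\infty\sqrt{H_r(\epsilon)}\,d\epsilon.$$

*Here $P$ ranges over empirical measures, and $\mathcal A$ over countable measurable partitions of $\mathcal F$ into parts of positive measure and $L_2(P)$-diameter at most $\epsilon$.*

The entropy $H_r(\epsilon)$ is non-decreasing in $r$ and non-increasing in $\epsilon$. For a binary class it vanishes when $\epsilon\ge1$.

**Definition 3.** *The growth index of a touchstone class is*

$$\Lambda=\limsup_{r\to\infty}\frac{\Gamma_r^2\log r}{r}\in[0,\infty].$$

Two examples will accompany the discussion.

**Example 1.** *Digits in a growing base.* Fix $\beta>0$ and put $M_j=\lceil j^\beta\rceil+1$. Let

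$$X=\{(j,i):j\ge1,\ 0\le i<M_j\},\qquad \Omega=\prod_{j\ge1}\{0,\dots,M_j-1\},$$

with $X$ discrete. The class $\mathcal F_\beta$ consists of the functions

$$f_\omega(j,i)=\mathbf 1\{\omega_j=i\},\qquad\omega\in\Omega.$$

It inherits from $\Omega$ a compact product metric and the product $\mu$ of the uniform measures. Evaluations are continuous and $\mu$ has full support, so Definition 1 holds with $A_f=\mathcal F_\beta$. For $\beta=1$, the $\omega_j$ are the digits of a uniform random number $\sum_j\omega_j/(j+1)!$ in the factorial base.

**Example 2.** *Binary digits* [2, Example 2]. Let $X=(0,1)$, and for $t\ge1$ let $f_t(x)$ be the $t$-th binary digit of $x$. We take $\mu(\{f_t\})=6/(\pi t)^2$.

## 3. Known bounds and related results

Integrating the tail bounds of [2, Theorem 3 and Proposition 5] gives the following estimates.

**Proposition 1** ([2]). *There is a universal constant $C$ such that, for every touchstone class and every $r\in[1,\infty)$,*

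$$\Gamma_r\le C(1+I_r)\qquad\text{and}\qquad\Gamma_r\le C\sqrt r. \tag{2}$$

In the other direction, the usual shattering argument carries over directly. Suppose that every pattern on a set $Y$ of $2k$ points has mass at least $u$. Draw $k$ points from the uniform distribution $Q$ on $Y$. Any $f$ whose restriction to $Y$ is the indicator of the sampled points satisfies $Q_kf-Qf\ge1/2$. Hence

$$\Gamma_r\ge\tfrac12\sqrt k\;u^{1/r}. \tag{3}$$

For uniform convergence over binary classes, this argument and Dudley's entropy bound for VC classes [3] give the classical converse. Talagrand [13] and Rudelson and Vershynin [10] compare uniform entropy with combinatorial parameters for real-valued classes. These results do not involve $\mu$, and they give no finite bound for a binary class of infinite VC-dimension.

Entropies which depend on a measure on the index set go back to Posner, Rodemich and Rumsey [9], and measure-theoretic notions of shattering were studied by Kerr and Li [6]. The closest two-sided estimate is that of Liu [7]. For a Gaussian process $(G_t)$ on a finite set, he shows that a rate-distortion integral of $\mu$ is equivalent to $\sup\mathbb E\,G_Z$, where $Z$ has law $\mu$ and may depend on the process. In $d_r$, by contrast, the function is drawn independently of the sample. We are not aware of an earlier converse to (2) for finite $r$ beyond VC classes.

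**Example 2 (cont.)** Here $I_r<\infty$ for every finite $r$ [2]. Choose $2k$ numbers whose first $4^k$ digits run through all patterns. Each pattern has mass at least $16^{-k}/2$, so (3) gives $\Gamma_k\ge\sqrt k/64$ and $\Lambda=\infty$. Thus finiteness of $I_r$ does not limit the growth index. Our results concern the opposite implication.

## 4. Converse results

### 4.1. Necessity of the entropy condition

The first theorem bounds the exponent of the uniform entropy by the growth index.

**Theorem 1.** *Let $(\mathcal F,\mu)$ be a binary touchstone class with $\Lambda<\infty$. For every $r\in[1,\infty)$ and every $p>4e\Lambda$,*

$$H_r(\epsilon)=O(\epsilon^{-p})\qquad\text{as }\epsilon\to0.$$

The entropy integral therefore converges when $4e\Lambda<2$. In this range it also has the correct size.

**Theorem 2.** *Let $(\mathcal F,\mu)$ be a binary touchstone class with $\Lambda<1/(2e)$. Then $I_r<\infty$ for every $r\in[1,\infty)$. Moreover there is $r_0$, depending on the class, such that*

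$$C^{-1}(1+I_r)\le1+\Gamma_r\le C(1+I_r)\qquad\text{for all }r\in[r_0,\infty),$$

*where $C$ is a universal constant.*

Consequently, if the first bound in (2) loses an unbounded factor, the second is sharp up to $O(\sqrt{\log r})$ along a sequence $r\to\infty$.

**Corollary 1.** *Suppose that a binary touchstone class satisfies $\sup_{1\le r<\infty}I_r/(1+\Gamma_r)=\infty$, as happens when $I_r=\infty$ for some finite $r$. Then*

$$\limsup_{r\to\infty}\frac{\Gamma_r}{\sqrt{r/\log r}}\ge\frac1{\sqrt{2e}}.$$

Shattering arguments based on (3) lead to Theorem 1 with a large constant in place of $4e$. To reach the exact constant we localize. We show that the set on which $f$ differs from a coarse approximation is, for most $f$, nearly contained in one of a few small sets. We apply the crude estimate inside each of these sets, and repeat the procedure a bounded number of times.

### 4.2. Optimality of the threshold

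**Theorem 3.** *For every $\beta>0$, the class $\mathcal F_\beta$ of Example 1 satisfies*

$$\lim_{r\to\infty}\frac{\Gamma_r^2\log r}{r}=\frac1{2e\beta}\qquad\text{and}\qquad\liminf_{\epsilon\to0}\ \epsilon^{2/\beta}H_1(\epsilon)>0.$$

Since $2/\beta=4e\Lambda$, the exponent in Theorem 1 is optimal for every $\Lambda\in(0,\infty)$.

**Example 1 (cont.)** Every $\mathcal F_\beta$ has infinite VC-dimension. For $\beta>1$, Theorems 2 and 3 show that $I_r$ has the order $\sqrt{r/\log r}$ of the true deviation. For $\beta=1$,

$$\Gamma_r\sim\sqrt{\frac r{2e\log r}}\qquad\text{and}\qquad I_r=\infty\quad\text{for all }r\ge1.$$

So Theorem 2 fails at $\Lambda=1/(2e)$, and equality is attained in Corollary 1.

Finally, the restriction to binary classes cannot be dropped.

**Proposition 2.** *There is a real-valued touchstone class with $\sup_r\Gamma_r<\infty$ and $I_1=\infty$.*

## Appendix A. Proofs for Subsection 4.1

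Throughout this appendix the class is binary and distributions on $X$ are finitely supported. Once $P$ is fixed, we identify functions which agree on its support, and take all subsets of $X$ inside that support. Then $\mathcal F$ is a finite set whose elements have positive mass. We write

$$\rho(f,g)=P(f\ne g)=\|f-g\|_{L_2(P)}^2.$$

For $\delta>0$ and $D\ge0$, define

$$\tau(\delta,D)=\sup_P\ \min_{|\Phi|\le e^D}\ \mu\{f:\rho(f,\phi)>\delta\ \text{ for all }\phi\in\Phi\},$$

where $\Phi$ ranges over sets of patterns on the support of $P$. The function $\tau$ is non-increasing in both arguments and vanishes for $\delta\ge1$.

The first lemma is a weighted form of Dudley's sampling argument [3]. It uses the Sauer–Shelah lemma [11, 12]: a family of patterns on $m$ points which shatters no $d$ of them has at most $\sum_{i<d}\binom mi$ members.

**Lemma 1.** *For an integer $k\ge1$, let $u_k=\inf_{1\le r<\infty}(2\Gamma_r/\sqrt k)^r$. If $\delta\in(0,1]$ and $\lambda=\log(42/\delta)$, then*

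$$\tau(\delta,4k\lambda)\le e^{4k\lambda}u_k.$$

*Proof.* Fix $P$ and put

$$\theta=\delta/3,\quad v=\lceil18/\theta^2\rceil,\quad m=2kv,\quad S=(ev)^{2k},\quad N=(9v)^{2k}.$$

Then $\sum_{i\le2k}\binom mi\le S$ and $8S\le N\le e^{4k\lambda}$. Also $e^{\theta m}\ge N$, because $e^{\theta v}\ge\theta^2v^2/2\ge9v$. We first claim that every measure $\nu\le\mu$, of total mass $|\nu|$, satisfies

$$(\nu\otimes\nu)\{\rho\le\theta\}\le|\nu|^2/N\quad\Longrightarrow\quad|\nu|\le Nu_k. \tag{4}$$

Draw $m$ points independently from $P$. Two functions at distance greater than $\theta$ agree on all of them with probability at most $e^{-\theta m}\le1/N$. Under the hypothesis of (4), there is therefore a set $Y$ of at most $m$ points on which the squared $\nu$-masses of the patterns sum to at most $2|\nu|^2/N\le|\nu|^2/(4S)$.

By (3), each $2k$-subset of $Y$ has a pattern of mass at most $u_k$. Choose one such pattern for each subset and delete the functions which realize it. This removes mass at most $Su_k$. The remaining functions shatter no $2k$ points of $Y$, so they realize at most $S$ patterns on $Y$. By the Cauchy–Schwarz inequality their $\nu$-mass is at most $|\nu|/2$. Hence $|\nu|\le2Su_k$, which proves (4).

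Call $f\in\mathcal F$ *heavy* if its closed $\rho$-ball of radius $\theta$ has mass greater than $u_k$, and *light* otherwise. The restriction $\nu$ of $\mu$ to the light functions satisfies $(\nu\otimes\nu)\{\rho\le\theta\}\le u_k|\nu|$. Thus $|\nu|>Nu_k$ would contradict (4), and the light functions have mass at most $Nu_k$.

Suppose there were $N$ heavy functions at mutual distances greater than $3\theta$. Their balls would be at mutual distances greater than $\theta$. Scale $\mu$ down on each ball to a common mass $u>u_k$, and let $\nu$ be the sum of these measures. Then $(\nu\otimes\nu)\{\rho\le\theta\}\le Nu^2=|\nu|^2/N$ and $|\nu|>Nu_k$, again contradicting (4).

A maximal family of heavy functions at mutual distances greater than $3\theta=\delta$ therefore has fewer than $N$ members. Every heavy function is within $\delta$ of one of them. □

**Lemma 2.** *Let $\Lambda<A<\infty$ and $\gamma=1/(250A)$. Then*

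(a) *$u_k\le k^{-k/(30A)}$ for all large $k$;*

(b) *$\tau(D^{-\gamma},D)\le e^{-D}$ for all large $D$.*

*Proof.* Take $r=k\log k/(30A)$. For large $k$ we have $r\ge k$ and $\Gamma_r^2\le Ar/\log r\le k/30$. Since $2/\sqrt{30}<1/e$, we get $u_k\le e^{-r}$, which is (a).

For (b), apply Lemma 1 with $\delta=D^{-\gamma}$ and $k=\lfloor D/(4\lambda)\rfloor$. Here $k\log k\sim D/(4\gamma)$. Since $250/120>2$, part (a) gives $u_k\le e^{-2D}$ for large $D$. □

The next lemma is the source of the constant $2e$. We plant a sample inside a random member of the class, and then look at the other members consistent with it. This device, and the repeated covering in Lemma 4, are adapted from proofs of the spread lemma [1, 4], especially its planted formulation [8].

**Lemma 3.** *Let $a>0$ and $2ea\Lambda<1$. There is $\eta\in(0,1)$ such that the following holds for all large integers $n$, with $w=e^{-2n}n^{-an}$.*

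*Take any $P$, any $y\in\{0,1\}$, and any $\mathcal E\subset\mathcal F$ with $\mu(\mathcal E)\ge e^{-n}$. Suppose that each $f\in\mathcal E$ is assigned a set $S_f\subset\{f=y\}$ with $P(S_f)\ge n^{-a}$. Then some $g\in\mathcal E$ satisfies*

$$\mu\big\{f\in\mathcal E:P(S_f\cap\{g=y\})\ge\eta P(S_f)\big\}\ge\tfrac12\eta w\,\mu(\mathcal E). \tag{5}$$

*Proof.* Choose $\eta$ with $\sqrt{2ea\Lambda}<(1-\eta)^2$, and put $r=2an\log n$. As $n\to\infty$, we have $\limsup\Gamma_r^2/n\le2a\Lambda$ and $w^{1/r}\to e^{-1/2}$. Hence, for large $n$,

$$\Gamma_r/\sqrt n\le(1-\eta)^2w^{1/r}.$$

By Markov's inequality, for every distribution $Q$ we have $d_r(Q,Q_n)<(1-\eta)w^{1/r}$ with probability at least $\eta$. On this event,

$$\mu\{g:|Q_ng-Qg|\ge1-\eta\}<w. \tag{6}$$

Let $\nu=\mu(\cdot\mid\mathcal E)$ and $Q^f=P(\cdot\mid S_f)$. Draw $f$ from $\nu$, and then draw $\mathbf x=(x_1,\dots,x_n)$ i.i.d. from $Q^f$. Put

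$$Z(\mathbf x)=\nu\{g:g(x_1)=\dots=g(x_n)=y\}.$$

The marginal law of $\mathbf x$ has density at most $n^{an}Z(\mathbf x)$ with respect to $P^{\otimes n}$. So the event $Z(\mathbf x)<2e^{-n}n^{-an}$ has probability at most $2e^{-n}$, which is at most $\eta/2$ for large $n$. Outside this event,

$$\mu\{g\in\mathcal E:g(x_1)=\dots=g(x_n)=y\}\ge2w. \tag{7}$$

With probability at least $\eta/2$, both (7) and (6) hold, the latter with $Q=Q^f$. Each $g$ counted in (7) has $|Q^f_ng-Q^fg|=1-Q^f(g=y)$. The two inequalities together therefore give

$$\nu\{g:Q^f(g=y)>\eta\}\ge w.$$

This last statement depends only on $f$. Consequently

$$(\nu\otimes\nu)\{(f,g):Q^f(g=y)>\eta\}\ge\eta w/2,$$

and Fubini's theorem provides a $g$ satisfying (5). □

**Lemma 4.** *Let $a>0$ and $2ea\Lambda<1$, and take $\gamma$ from Lemma 2 with $A=\Lambda+1$. For all large integers $n$, uniformly in $\delta>0$,*

$$\tau\big(2n^{-a}+n^{-\gamma/2}\delta,\ 2n\log^3n\big)\le\tau(\delta,n/3)+e^{-n/2}.$$

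*Proof.* Fix $P$. Choose a set $\Phi$ of at most $e^{n/3}$ patterns whose $\delta$-balls cover all but mass $\tau(\delta,n/3)$. Fix $\phi\in\Phi$ and put

$$\Delta_f=\{f\ne\phi\},\qquad\mathcal B=\{f\in\mathcal F:P(\Delta_f)\le\delta\}.$$

With $\eta$ and $w$ as in Lemma 3, let

$$T=\lceil2a\eta^{-1}\log n\rceil,\qquad J=\lceil2n/(\eta w)\rceil.$$

*Step 1: locating the disagreements.* We build sets $R_f\subset X$, for $f\in\mathcal B$, in $T$ rounds, discarding a few functions along the way. Initially $R_f=\emptyset$.

At the start of a round, call an undiscarded $f$ *active* if $P(\Delta_f\setminus R_f)>2n^{-a}$. For each active $f$, choose $y_f\in\{0,1\}$ so that

$$S_f=(\Delta_f\setminus R_f)\cap\{f=y_f\}$$

carries at least half the measure of $\Delta_f\setminus R_f$.

For each $y\in\{0,1\}$, start with the set $\mathcal E$ of active functions having $y_f=y$. While $\mu(\mathcal E)>e^{-n}$, do the following:

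- take the function $g\in\mathcal E$ given by Lemma 3;
- for every $f$ counted in (5), replace $R_f$ by $R_f\cup\Delta_g$ and remove $f$ from $\mathcal E$.

Since $(1-\eta w/2)^J\le e^{-n}$, this stops after at most $J$ choices of $g$. Discard the functions still in $\mathcal E$.

On $S_f$ we have $\phi=1-y_f$, so $S_f\cap\{g=y_f\}\subset\Delta_g$. Each update therefore multiplies $P(\Delta_f\setminus R_f)$ by at most $1-\eta/2$. It increases $P(R_f)$ by at most $\delta$, because $g\in\mathcal B$. Since $(1-\eta/2)^T\le n^{-a}$, every $f$ which survives all rounds satisfies

$$P(\Delta_f\setminus R_f)\le2n^{-a},\qquad P(R_f)\le T\delta. \tag{8}$$

The discarded mass is at most $2Te^{-n}$. In each round, $R_f$ is either unchanged or enlarged by one of at most $2J$ sets. The number of distinct final sets is thus at most

$$(2J+1)^T=\exp\big(O(n\log^2n)\big),$$

with a constant depending only on $a$ and $\eta$.

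*Step 2: approximating inside each set.* Put $D=n\log^3n$. For each nonempty final set $R$, apply Lemma 2(b) to $P(\cdot\mid R)$. We obtain at most $e^D$ patterns on $R$ such that every $f$, outside a set of mass $e^{-D}$, has one of them, $\psi$, with

$$P(\{f\ne\psi\}\cap R)\le D^{-\gamma}T\delta\le n^{-\gamma/2}\delta.$$

The last inequality holds for large $n$. Extend each $\psi$ by $\phi$ outside $R$. For $R=\emptyset$, use $\phi$ itself. By (8), a surviving $f$ which is not exceptional for $R_f$ lies within $2n^{-a}+n^{-\gamma/2}\delta$ of one of these patterns.

Now take the union over $\phi\in\Phi$. For large $n$, the number of patterns is at most

$$\exp\big(n/3+O(n\log^2n)+D\big)\le e^{2D}.$$

The additional uncovered mass is at most

$$e^{n/3}\big(2Te^{-n}+e^{O(n\log^2n)-D}\big)\le e^{-n/2}.\qquad\square$$

Iteration now improves the exponent $\gamma$ of Lemma 2 to any $a$ with $2ea\Lambda<1$.

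**Lemma 5.** *Let $a>0$ and $2ea\Lambda<1$. There are $K\ge1$ and $D_0\ge2$ such that*

$$\tau(D^{-a},D)\le\exp(-D/\log^KD)\qquad\text{for all }D\ge D_0.$$

*Proof.* Choose $a'>a$ with $2ea'\Lambda<1$. With $\gamma$ as in Lemma 4, let $s=\lceil2a'/\gamma\rceil$. For large $D$, set $n_0=\lceil D/\log^{3s+1}D\rceil$, $\delta_0=1$, and

$$n_{i+1}=\lceil6n_i\log^3n_i\rceil,\qquad\delta_{i+1}=2n_i^{-a'}+n_i^{-\gamma/2}\delta_i\qquad(0\le i<s).$$

Lemma 4, applied with $a'$, gives

$$\tau(\delta_{i+1},n_{i+1}/3)\le\tau(\delta_i,n_i/3)+e^{-n_0/2}.$$

As $\tau(1,\cdot)=0$, it follows that $\tau(\delta_s,n_s/3)\le se^{-n_0/2}$.

The number $s$ does not depend on $D$. Hence $n_s=O(D/\log D)$, so $n_s\le D$ for large $D$. Also, for large $D$,

$$\delta_s\le n_0^{-\gamma s/2}+2n_0^{-a'}\sum_{i\ge0}n_0^{-\gamma i/2}\le5n_0^{-a'}\le D^{-a}.$$

Thus $\tau(D^{-a},D)\le se^{-n_0/2}$, and we may take $K=3s+2$. □

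It remains to pass from $\tau$ to $H_r$. From now on $D$ ranges over $\{1,2,4,\dots\}$. For $\epsilon\in(0,1)$ and $r\in[1,\infty)$, we write

$$\delta=\epsilon^2/2,\qquad t(D)=\sqrt D\ \tau(\delta,D)^{1/r}.$$

**Lemma 6.** *With this notation, $\sqrt{H_r(\epsilon)}\le2+2\|t\|_{\ell_r}$.*

*Proof.* Fix an empirical measure $P$. For each $D$, choose a set $\Phi_D$ of at most $e^D$ patterns whose $\delta$-balls cover all but mass $\tau(\delta,D)$. When $D$ is large enough, let $\Phi_D$ contain all patterns.

Let $D(f)$ be the least $D$ for which $f$ is within $\delta$ of $\Phi_D$, and assign $f$ to one such element $\phi\in\Phi_{D(f)}$. The nonempty fibres of $f\mapsto(D(f),\phi)$ have positive mass and $L_2(P)$-diameter at most $\sqrt{2\delta}=\epsilon$. They form an admissible partition $\mathcal A$.

Since $\sum_De^De^{-2D}<1$, there is a probability distribution $q$ which gives weight at least $e^{-2D}$ to each part of level $D$. Moreover $\mu\{f:D(f)=2D\}\le\tau(\delta,D)$. Hence

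$$h_r(\mu_{|\mathcal A})^{r/2}\le\int(2D(f))^{r/2}\,d\mu(f)\le2^{r/2}+\sum_D(4D)^{r/2}\tau(\delta,D).$$

Taking $r$-th roots proves the lemma. □

*Proof of Theorem 1.* Apply Lemma 5 with $a=2/p$, and put $D_*=\max\{D_0,\delta^{-1/a}\}$. For $D\le D_*$ use $t(D)\le\sqrt D$. For $D>D_*$ we have $\delta\ge D^{-a}$, so Lemma 5 bounds $\tau(\delta,D)$. This gives

$$\|t\|_{\ell_r}\le\sum_Dt(D)\le4\sqrt{D_*}+\sum_{D\ge D_0}\sqrt D\,\exp\Big(-\frac D{r\log^KD}\Big).$$

The last series converges and does not depend on $\epsilon$. Since $D_*=O(\epsilon^{-p})$, Lemma 6 completes the proof. □

*Proof of Theorem 2.* Finiteness of $I_r$ follows from Theorem 1 with $p\in(4e\Lambda,2)$, and the upper bound on $\Gamma_r$ is (2). We must show that $I_r\le C(1+\Gamma_r)$ for large $r$. Below, $C$ denotes universal constants.

Fix $a>1$ with $2ea\Lambda<1$, and take $K$ and $D_0$ from Lemma 5. Lemma 2(a), with $A=1/(2e)$, gives $u_k\le k^{-k/6}$ for large $k$. Put $\lambda=\log(42/\delta)=\log(84/\epsilon^2)$.

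Let $r\ge16$. For $D\ge4\lambda$, apply Lemma 1 with

$$k=\min\{\lfloor D/(4\lambda)\rfloor,\lfloor r/16\rfloor\}.$$

Since $u_k\le(2\Gamma_r/\sqrt k)^r$, we get $t(D)\le2\Gamma_re^{\lambda/4}\sqrt{D/k}$, where $D/k\le8\lambda+32D/r$. For $D<4\lambda$ we have $t(D)\le2\sqrt\lambda$. In both cases,

$$t(D)\le12(1+\Gamma_r)\,e^{\lambda/4}\sqrt{\lambda+D/r}. \tag{9}$$

We treat two ranges of $\epsilon$. In each, we use the fact that the $\ell_r$ norm of at most $2^r$ terms is at most twice their maximum.

*Large scales: $48\lambda\le\log r$.* There are at most $2^r$ indices $D\le96r\lambda$. By (9), they contribute at most $C(1+\Gamma_r)e^{\lambda/4}\sqrt\lambda$ to $\|t\|_{\ell_r}$.

For $D>96r\lambda$, take $k=\lfloor D/(4\lambda)\rfloor\ge D/(8\lambda)\ge12r$. Then $e^{4\lambda}\le r^{1/12}\le k^{1/12}$. For large $r$, Lemma 1 gives

$$\tau(\delta,D)\le k^{k/12}k^{-k/6}\le k^{-r}.$$

Thus $t(D)\le8\lambda/\sqrt D$, and these terms sum to at most $4\sqrt\lambda$. By Lemma 6,

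$$\sqrt{H_r(\epsilon)}\le C(1+\Gamma_r)\,\epsilon^{-1/2}\sqrt{\log(84/\epsilon^2)}.$$

The large scales therefore contribute at most $C(1+\Gamma_r)$ to $I_r$.

*Small scales: $48\lambda>\log r$.* Put $D_1=r\log^{K+2}r$. For large $r$ we have $D_1\ge D_0$, there are at most $2^r$ indices $D\le D_1$, and $D\ge r\log^{K+1}D$ for all $D\ge D_1$. We split the indices into three groups.

- If $D\le D_1$, we use (9) with $D/r\le(48\lambda)^{K+2}$.
- If $D_1<D\le\delta^{-1/a}$, we use $t(D)\le\sqrt D$.
- For the remaining $D$, Lemma 5 gives $\tau(\delta,D)\le D^{-r}$, so $t(D)\le D^{-1/2}$.

Lemma 6 now yields $\sqrt{H_r(\epsilon)}\le(1+\Gamma_r)G(\epsilon)$, where

$$G(\epsilon)=C\Big(\epsilon^{-1/2}\big(48\log(84/\epsilon^2)\big)^{1+K/2}+\epsilon^{-1/a}\Big).$$

The function $G$ does not depend on $r$, and it is integrable on $(0,1)$ because $a>1$. The small scales lie in the interval $(0,\sqrt{84}\,r^{-1/96})$, whose length tends to zero. For large $r$ they therefore contribute at most $1+\Gamma_r$ to $I_r$. □

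*Proof of Corollary 1.* Suppose that $\Lambda<1/(2e)$. By Theorem 2, the ratio $I_r/(1+\Gamma_r)$ is bounded for $r\ge r_0$. For $r<r_0$ it is at most $I_{r_0}<\infty$. This contradicts the hypothesis. □

## Appendix B. Proofs for Subsection 4.2

We need two elementary lemmas. The first is an asymptotic multinomial analogue of the Kearns–Saul inequality for Bernoulli variables [5].

**Lemma 7.** *Fix $\theta\in(0,1)$ and put $\kappa_M=1/(4(1-\theta)^2\log M)$. For all large $M$, every $v\in\mathbb R^M$ with $\sum_iv_i=0$ satisfies*

$$\frac1M\sum_ie^{v_i}\le\exp(\kappa_M\|v\|_2^2).$$

*Proof.* Write $\kappa=\kappa_M$ and $\psi(x)=e^x-1-x$, so that $0\le\psi(x)\le\frac12x^2e^{|x|}$. For $s\ge0$ we have $e^s-1\ge\theta se^{(1-\theta)s}$. Completing the square gives $(1-\theta)\kappa x^2\ge|x|-(1-\theta)\log M$. Hence

$$e^{\kappa x^2}-1\ge\theta\kappa M^{\theta-1}x^2e^{|x|}\ge\psi(x)/M$$

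as soon as $\theta\kappa M^\theta\ge1/2$, which holds for large $M$. Therefore

$$\frac1M\sum_ie^{v_i}=1+\sum_i\frac{\psi(v_i)}M\le\prod_i\Big(1+\frac{\psi(v_i)}M\Big)\le e^{\kappa\|v\|_2^2}.\qquad\square$$

**Lemma 8.** *If $s\ge1$ and all atoms of $p$ are at most $e^{-s}$, then $h_1(p)\ge(s-1)/4$.*

*Proof.* For any $q$, at most $e^{s-1}$ indices have $q(i)\ge e^{1-s}$. Their total $p$-mass is at most $1/e$. Hence $\sum_ip(i)\sqrt{\log(1/q(i))}\ge\frac12\sqrt{s-1}$. □

In both remaining proofs $X$ is countable, and we regard $z=\sqrt n(P_n-P)$ as a summable function on $X$. For all $P$ and $n$,

$$\mathbb E\|z\|_2^2=\sum_xP(\{x\})\big(1-P(\{x\})\big)\le1. \tag{10}$$

*Proof of Theorem 3.* We bound $\Gamma_r$ from both sides, and then estimate the entropy.

*Upper bound on $\Gamma_r$.* Fix $\theta\in(0,1)$, let $r$ be large, and put $J=\lceil r/\log^2r\rceil$. With $\bar z_j=M_j^{-1}\sum_iz(j,i)$, write

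$$\sqrt n(P_n-P)f_\omega=\sum_{j\le J}z(j,\omega_j)+\sum_{j>J}\bar z_j+W(\omega),$$

where $W(\omega)=\sum_{j>J}\big(z(j,\omega_j)-\bar z_j\big)$.

The first sum is at most $\sqrt J\|z\|_2$ in absolute value. The second equals $\sqrt n(P_n-P)g$ for the fixed function $g(j,i)=\mathbf 1\{j>J\}/M_j$, so its expected absolute value is at most $1$.

For a fixed sample, the summands of $W$ are independent under $\mu$. Centering a vector does not increase its Euclidean norm. Lemma 7 therefore gives, with $\kappa=\kappa_{M_J}$,

$$\int e^{sW}d\mu\le\exp(\kappa s^2\|z\|_2^2)\qquad(s\in\mathbb R).$$

For $z\ne0$, apply the inequality $|W|^r\le(r/(es))^r(e^{sW}+e^{-sW})$ with $s=\sqrt{r/(2\kappa)}/\|z\|_2$. We obtain

$$\|W\|_{L_r(\mu)}\le2^{1/r}\sqrt{2\kappa r/e}\ \|z\|_2,$$

which also holds for $z=0$. By (10), and since $\log M_J\sim\beta\log r$,

$$\Gamma_r\le\sqrt J+1+2^{1/r}\sqrt{2\kappa r/e}=\frac{1+o(1)}{1-\theta}\sqrt{\frac r{2e\beta\log r}}.$$

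As $\theta$ is arbitrary, this is the required upper bound.

*Lower bound on $\Gamma_r$.* Put $n=\lfloor r/(2\beta\log r)\rfloor$ and $m=\lceil n\sqrt{\log n}\rceil$. Let $P$ be uniform on $\{(j,0):j\le m\}$. For any sample of size $n$, consider the functions which, on the support of $P$, are the indicator of the sampled points. They satisfy $P_nf-Pf\ge1-n/m$. Since $2\le M_j\le M_m$ for $j\le m$, their mass is at least

$$M_m^{-n}2^{-m}=\exp\big(-(1+o(1))\beta n\log n\big)=\exp\big(-(\tfrac12+o(1))r\big).$$

Hence $\Gamma_r\ge(1-o(1))\sqrt{n/e}$, which matches the upper bound.

*Lower bound on the entropy.* For small $\epsilon$, let $d$ be the largest integer with $M_{2d}\le\epsilon^{-2}$, so that $d\sim\frac12\epsilon^{-2/\beta}$. Let $P$ be uniform on $\{(j,i)\in X:d<j\le2d\}$, a set of at most $d\epsilon^{-2}$ points.

If $\omega$ and $\omega'$ differ in $k$ of these $d$ digits, then $\|f_\omega-f_{\omega'}\|_{L_2(P)}^2\ge2k\epsilon^2/d$. In a part of diameter at most $\epsilon$, every member therefore agrees with a fixed member in at least $d/2$ of these digits. The mass of the part is at most $2^dM_d^{-d/2}$, which is at most $e^{-d}$ for small $\epsilon$. Lemma 8 gives $H_1(\epsilon)\ge(d-1)/4$. □

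*Proof of Proposition 2.* We use a weighted cube, a standard example of the failure of entropy integrals. Let $X=\{1,2,\dots\}$ and $\alpha_j=1/(\sqrt j\log(ej))$. For $\omega\in\{-1,1\}^X$ put $f_\omega(j)=\omega_j\alpha_j$. With a product metric and the uniform product measure, this is a touchstone class, as in Example 1. By the Cauchy–Schwarz inequality and (10), $\Gamma_r\le\|\alpha\|_2<\infty$ for every $r$.

Let $P$ be uniform on $\{1,\dots,d\}$, with $d\ge16$. Two functions at $L_2(P)$-distance at most $\alpha_d$ differ in at most $d/4$ of these coordinates. By Hoeffding's inequality, a part of diameter at most $\alpha_d$ has mass at most $e^{-d/8}$. Lemma 8 gives $H_1(\alpha_d)\ge d/64$. Since $\alpha_{2d}\le\alpha_d/\sqrt2$,

$$I_1\ge\sum_{k\ge4}(\alpha_{2^k}-\alpha_{2^{k+1}})\frac{2^{k/2}}8\ge\frac{1-2^{-1/2}}8\sum_{k\ge4}\frac1{1+k\log2}=\infty.\qquad\square$$

## References

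[1] R. Alweiss, S. Lovett, K. Wu and J. Zhang. *Improved bounds for the sunflower lemma.* Ann. of Math. 194, 2021.

[2] A. Caponnetto, E. De Vito and M. Pontil. *Entropy conditions for $L_r$-convergence of empirical processes.* Adv. Comput. Math. 30, 2009. Numbering follows the version of March 13, 2009.

[3] R. M. Dudley. *Central limit theorems for empirical measures.* Ann. Probab. 6, 1978.

[4] K. Frankston, J. Kahn, B. Narayanan and J. Park. *Thresholds versus fractional expectation-thresholds.* Ann. of Math. 194, 2021.

[5] M. Kearns and L. Saul. *Large deviation methods for approximate probabilistic inference.* Proc. 14th Conference on Uncertainty in Artificial Intelligence, 1998.

[6] D. Kerr and H. Li. *Combinatorial independence in measurable dynamics.* J. Funct. Anal. 256, 2009.

[7] J. Liu. *Simple and sharp generalization bounds via lifting.* arXiv:2508.18682.

[8] E. Mossel, J. Niles-Weed, N. Sun and I. Zadik. *A second moment proof of the spread lemma.* Preprint, 2022.

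[9] E. C. Posner, E. R. Rodemich and H. Rumsey. *Epsilon entropy of stochastic processes.* Ann. Math. Statist. 38, 1967.

[10] M. Rudelson and R. Vershynin. *Combinatorics of random processes and sections of convex bodies.* Ann. of Math. 164, 2006.

[11] N. Sauer. *On the density of families of sets.* J. Combin. Theory Ser. A 13, 1972.

[12] S. Shelah. *A combinatorial problem; stability and order for models and theories in infinitary languages.* Pacific J. Math. 41, 1972.

[13] M. Talagrand. *Vapnik–Chervonenkis type conditions and uniform Donsker classes of functions.* Ann. Probab. 31, 2003.

[14] V. N. Vapnik and A. Ya. Chervonenkis. *On the uniform convergence of relative frequencies of events to their probabilities.* Theory Probab. Appl. 16, 1971.
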